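# Stability of local polynomial derivative estimators based on functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ random curves are recorded on a dense regular grid, and that the $\nu$th derivative of their mean is estimated by a local polynomial fit of degree $p$. We ask whether this estimator can respond to some frequency more strongly than exact differentiation does. For every symmetric unimodal kernel and all $0\le\nu\le p$, we prove that it cannot. The result rests on a structural fact: the estimator coincides with a local polynomial smoother of degree $p-\nu$, built on another unimodal kernel and applied to the differentiated curves. We deduce variance bounds that hold at every bandwidth, and optimal bandwidths for errors having exactly $\nu$ derivatives. Without unimodality, the amplification can be arbitrarily large.

## 1. Introduction

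A local polynomial fit estimates a regression function and its derivatives at once; see [4] for a general account. With independent errors, derivatives cannot be estimated without smoothing. With functional data, the curves may themselves be differentiable, and one could simply average their derivatives. A smoothed estimator, being biased, can improve on this average only by having a smaller variance. That it does is not evident, because fits of high degree use weights of both signs.

Hart and Wehrly [6] studied the variance of kernel estimators computed from repeated curves. Benhenni and Degras [1] obtained expansions for local polynomial estimators of the mean and its derivatives. They observed that the effect of smoothing on the variance is unclear, and conjectured its sign for $\nu=0$, rough errors and small bandwidths. Berger and Holzmann [2] study rates of convergence for derivative estimation with smooth and with rough paths. These works do not compare the estimator with exact differentiation at a fixed bandwidth.

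For $\nu=0$, such a comparison amounts to Schoenberg's stability condition [9], which asks that the Fourier transform of the weights have modulus less than one away from the origin. Wilf [12], Lorch and Szego [7], Greville [5] and Trench [11] established stability for least squares smoothing with uniform weights and with certain other explicit weights. This literature is surveyed in [3, Section 4.4]. We know of no published stability theorem that assumes only a shape condition on the kernel, or of one for derivative estimators with general kernels.

This paper makes three contributions. First, we show that every local polynomial derivative estimator with a unimodal kernel is a smoother of the derivative with a unimodal kernel. Second, we prove that all these estimators are stable relative to exact differentiation. Third, we derive the consequences for the variance and the choice of bandwidth. The results apply, for instance, to the triangular, tricube and truncated Gaussian kernels, for which the classical closed forms are not available.

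Section 2 defines the estimator and its gain. Section 3 states the results, Section 4 gives examples, and Section 5 discusses the scope. The Appendix contains the proofs.

## 2. Local polynomial regression

We use the model of [1] with an equidistant design:
$$
Y_i(x_j)=m(x_j)+\varepsilon_i(x_j),\qquad x_j=\frac{j-1}{N-1},\qquad i\le n,\ j\le N .
$$
The $\varepsilon_i$ are independent copies of a centered process $\varepsilon$, and $\bar Y=n^{-1}\sum_iY_i$. Fit a polynomial of degree $p$ to the values $\bar Y(x_j)$ by least squares, with weights $K((x_j-x)/h)$. The estimator $\hat m_\nu(x)$ is the $\nu$th derivative of this polynomial at $x$.

The *equivalent kernel* $L_{\nu,p}[K]$ (see [4, 8]) is the unique function $L=PK$, with $P$ a polynomial of degree at most $p$, such that
$$
\int u^jL(u)\,du=\nu!\,\delta_{j\nu},\qquad 0\le j\le p. \tag{1}
$$
For even $K$ it has the parity of $\nu$. Hence $L_{\nu,p}[K]=L_{\nu,p-1}[K]$ when $p-\nu$ is odd.

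Fix $h\in(0,1/2)$ and $x\in[h,1-h]$. Under (A1)–(A2) below, convergence of Riemann sums shows that, as $N\to\infty$, $\hat m_\nu(x)$ tends in mean square to
$$
\tilde m_\nu(x)=h^{-\nu}\int L_{\nu,p}[K](u)\,\bar Y(x+hu)\,du .
$$
This dense-grid estimator is our object of study. Applied to $e^{i\omega x}$, it returns the exact $\nu$th derivative multiplied by $H_{\nu,p}(h\omega)$, where
$$
H_{\nu,p}(\xi)=(i\xi)^{-\nu}\int e^{i\xi u}L_{\nu,p}[K](u)\,du,\qquad H_{\nu,p}(0)=1 .
$$
We call this real, even function the *gain*.

## 3. Main results

### 3.1. Reduction to smoothing, and stability

We use the following assumptions. A kernel satisfying (A1) is called *unimodal*.

- **(A1)** $K$ is a bounded, even probability density. It is positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,1)$.
- **(A2)** $m\in C^\nu[0,1]$, and $\varepsilon$ is $\nu$ times continuously differentiable in mean square. The covariance of $\varepsilon^{(\nu)}$ is denoted by $\rho_\nu$.
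- **(A3)** At the point $x\in(0,1)$, there are constants $c(x)$ and $\alpha(x)>0$ such that
$$
\rho_\nu(x+s,x+t)=\rho_\nu(x,x)+c(x)(s+t)-\tfrac12\alpha(x)|s-t|+o(|s|+|t|).
$$

**Theorem 1.** *Assume (A1) and let $0\le\nu\le p$. There is a unimodal kernel $\tilde K$, depending only on $K,\nu,p$, such that $\tilde L=L_{0,p-\nu}[\tilde K]$ satisfies*
$$
\int L_{\nu,p}[K]\,g=\int \tilde L\,g^{(\nu)}\qquad\text{for all } g\in C^\nu[-1,1].
$$
*In particular, under (A2),*
$$
\tilde m_\nu(x)=\int\tilde L(u)\,\bar Y^{(\nu)}(x+hu)\,du. \tag{2}
$$

**Remark 1.** Sidorenko and Riedel [10] characterize local polynomial weights by their number of sign changes. Their argument produces a *nonnegative* $\tilde K$. The content of Theorem 1 is that $\tilde K$ is unimodal. Section 4 shows that nonnegativity alone gives no control of the gain.

**Theorem 2.** *Assume (A1). For all $0\le\nu\le p$ and all $\xi\ne0$,*
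$$
-1<H_{\nu,p}(\xi)<1 .
$$

**Remark 2.** The proofs also cover radial weights $K(|u|)$ on $\mathbb R^d$ for odd $d$. For a fit of any total degree, the equivalent kernel estimating the function itself has a Fourier transform of modulus less than one away from the origin. See the Appendix.

### 3.2. Variance bounds

The average $\bar Y^{(\nu)}(x)$ of the exact derivatives has variance $\rho_\nu(x,x)/n$. Theorem 2 compares $\tilde m_\nu$ with it for every $n$ and $h$.

**Corollary 3.** *Assume (A1)–(A2).*

1. *For any covariance function,*
$$
\int_h^{1-h}\operatorname{Var}\tilde m_\nu(x)\,dx\le\frac1n\int_0^1\rho_\nu(x,x)\,dx .
$$
2. *If $\varepsilon$ is stationary with spectral measure $F$, then $\operatorname{Var}\tilde m_\nu(x)\le\rho_\nu(x,x)/n$ for all $x\in[h,1-h]$. The inequality is strict unless $F$ is concentrated at zero.*

### 3.3. Optimal bandwidths

Assumption (A3) describes errors with exactly $\nu$ derivatives. It holds with $\alpha(x)=1$ for the $\nu$-fold integrated Wiener process. For $\nu\ge1$, this case lies between the rough and the smooth cases for which [1] gives bandwidths. Put $\ell=2\lfloor(p-\nu)/2\rfloor+2$.

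**Corollary 4.** *Assume (A1)–(A3). As $h\to0$,*
$$
n\operatorname{Var}\tilde m_\nu(x)=\rho_\nu(x,x)-\alpha(x)C_{\nu,p}\,h+o(h),\qquad
C_{\nu,p}=\frac1\pi\int_0^\infty\frac{1-H_{\nu,p}(\xi)^2}{\xi^2}\,d\xi>0 .
$$
*Suppose also that $m\in C^{\nu+\ell}[0,1]$ and $m^{(\nu+\ell)}(x)\neq0$. Then the bias is $Dh^\ell+o(h^\ell)$, where $D=m^{(\nu+\ell)}(x)\int u^\ell\tilde L/\ell!\neq0$. The asymptotically optimal bandwidth is*
$$
h_{opt}=\left(\frac{\alpha(x)C_{\nu,p}}{2\ell D^2n}\right)^{1/(2\ell-1)},
$$
*and its mean squared error satisfies*
$$
n\,\mathrm{MSE}=\rho_\nu(x,x)-\Big(1-\frac1{2\ell}+o(1)\Big)\alpha(x)C_{\nu,p}\,h_{opt}.
$$

**Remark 3.** For $\nu=0$, the constant $C_{0,p}$ is the quantity $\mathbf e_0'\mathbf S^{-1}\mathbf A\mathbf S^{-1}\mathbf e_0$ whose sign is conjectured in [1]. Its positivity is one weighted average of the inequalities in Theorem 2.

## 4. Examples

*Beta kernels.* If $K\propto(1-u^2)^a$ with $a\geq0$, direct differentiation shows that one can take $\tilde K\propto(1-u^2)^{a+\nu}$ for every $p$. In this family Theorem 1 is classical; compare [3]. For the uniform kernel with $\nu=1$ and $p\in\{1,2\}$, the kernel $\tilde K$ is Epanechnikov's. Then $C_{1,p}=9/35$ and
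$$
h_{opt}=\left(\frac{45\,\alpha(x)}{7\,m'''(x)^2\,n}\right)^{1/3}.
$$
For nondifferentiable errors, the order found in [1] is instead $n^{-1/5}$.

*Triangular kernel.* In general, the kernel constructed in Theorem 1 depends on $p$. Take $K=1-|u|$ and $\nu=1$. For $p=1$ we get $\tilde K=(1-|u|)^2(1+2|u|)$. For $p=3$ we get
$$
\tilde K(u)\propto\frac{(1-|u|)^2\,(11+22|u|-42u^2-56|u|^3)}{y^2-u^2},
$$
where $y\approx0.564$ is the positive zero of the cubic factor.

*Kernels that are not unimodal.* Take $\nu=1$, $p=5$, and distinct $s_1,s_2,s_3\in(0,1)$. Let even positive densities on $(-1,1)$ converge weakly to the uniform law on the six points $\pm\sqrt{s_j}$. The fit converges to interpolation at these points. Hence $H_{1,5}(\xi)$ converges to the value at zero of the quadratic interpolating $g(s)=\sin(\xi\sqrt s)/(\xi\sqrt s)$ at the $s_j$. As all $s_j\to1$, this value tends to
$$
g(1)-g'(1)+\tfrac12g''(1)=-\tfrac18\xi\sin\xi+O(1)\qquad(\xi\to\infty).
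$$
Thus the gain has no bound over the class of even positive kernels.

## 5. Discussion

One shape condition on the kernel guarantees stability for all degrees and all derivatives. Moreover, Theorem 1 transfers to derivative estimation any property that holds for dense-grid smoothers with arbitrary unimodal kernels.

Our results concern interior points and the limit of a dense equidistant grid. They do not cover boundary fits or finite grids, and they do not assert that the variance is monotone in $h$. We have also not determined the best lower bound in Theorem 2, which we expect to be well above $-1$.

## Appendix: Proofs

### Proof of Theorem 1

The main step is the following lemma, which is proved afterwards.

**Lemma 5.** *Let $w$ be a unimodal kernel, and let $P$ be an even or odd monic polynomial of degree $p\ge1$. Suppose that $G(u)=\int_u^1Pw$ vanishes at $-1$ and at $p-1$ distinct points of $(-1,1)$. Then $G=Qw_1$, where $Q$ is a polynomial of degree $p-1$ and $w_1$ is a positive multiple of a unimodal kernel.*

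We may assume that $\nu\ge1$ and that $p-\nu$ is even. Write $L=L_{\nu,p}[K]=PK$ and $G(u)=\int_u^1L$. By (1), $G(-1)=0$. Therefore $\int Lg=\int Gg'$ for $g\in C^1$, and
$$
\int u^jG(u)\,du=(\nu-1)!\,\delta_{j,\nu-1},\qquad 0\le j\le p-1. \tag{3}
$$

The function $G$ is nonzero and has the parity of $p-1$. By (3), it is orthogonal on $(0,1)$ to $k=\lfloor(p-1)/2\rfloor$ distinct monomials. Suppose it had only $l<k$ sign changes there. By Descartes' rule, a combination of $l+1$ of these monomials would change sign at exactly the same points, contradicting orthogonality.

By symmetry, and counting the origin when $G$ is odd, $G$ thus has at least $p-1$ zeros in $(-1,1)$. Since $P$ changes sign between any two zeros of $G$ in $[-1,1]$, its degree is exactly $p$.

Lemma 5 now shows that $G$ is a polynomial of degree $p-1$ times a unimodal kernel $K_1$. By (3), $G=L_{\nu-1,p-1}[K_1]$. Induction on $\nu$ proves the first assertion. Formula (2) follows by applying it to $g(u)=\mathbb E[Z\,\bar Y(x+hu)]$ for every square-integrable $Z$. $\square$

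### Proof of Lemma 5

The function $G$ has the parity of $p-1$, and $P$ changes sign between any two of its zeros. Hence $G$ has exactly $p+1$ zeros $-1=y_0<\dots<y_p=1$, placed symmetrically, and $P$ has one simple zero $x_j$ in each interval $I_j=(y_{j-1},y_j)$.

Put $Q=\prod_{j=1}^{p-1}(u-y_j)$. On $I_j$, both $G$ and $Q$ have the sign $\epsilon_j=(-1)^{p-j}$. Let $J=\{j:x_j>0\}$ and $k=|J|=\lfloor p/2\rfloor$. Note that $I_j\subset(0,1)$ for $j\in J$. By parity, the partial fraction expansion of $Q'/P$ has the form
$$
R(u):=\frac{Q'(u)}{P(u)}=\sum_{j\in J}\frac{c_j}{u^2-x_j^2}.
$$

*Step 1: all $c_j$ are nonnegative.* We adapt the usual maximum principle for M-matrices. For $i,j\in J$, let
$$
M_{ij}=\epsilon_i\int_{I_i}\frac{P(u)w(u)}{u^2-x_j^2}\,du .
$$
Integration by parts gives
$$
M_{ij}=-\int_{I_i}\frac{2u\,|G(u)|}{(u^2-x_j^2)^2}\,du\le0\quad(i\ne j),\qquad
\sum_jM_{ij}c_j=\epsilon_i\int_{I_i}Q'w\ge\int_{I_i}|Q|\,d(-w)\ge0 .
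$$
The only boundary term omitted is $Q(1)w(1-)\geq0$, which occurs for $i=p$.

Write $c_j=c_j^+-c_j^-$ for the positive and negative parts. If $c_i\ge0$, then $\sum_jM_{ij}c_j^-\le0$. If $c_i<0$, then $\sum_jM_{ij}c_j^-\le\sum_jM_{ij}c_j^+\le0$. Thus the polynomial
$$
U(u)=P(u)\sum_{j\in J}\frac{c_j^-}{u^2-x_j^2}=u^{p-2k}\,U_0(u^2)
$$
satisfies $\epsilon_i\int_{I_i}Uw\le0$ for every $i\in J$. Choose $\eta_i\in I_i$ with $\epsilon_iU_0(\eta_i^2)\le0$.

The polynomial $U_0$ has degree at most $k-1$. Lagrange's formula for its coefficient of degree $k-1$ reads
$$
\sum_{j\in J}c_j^-=\sum_{i\in J}\frac{U_0(\eta_i^2)}{\prod_{l\in J\setminus\{i\}}(\eta_i^2-\eta_l^2)} .
$$
The $i$th denominator has the sign $\epsilon_i$, so the right side is nonpositive. Hence all $c_j\ge0$. In particular, $R$ is nonincreasing on every subinterval of $(0,1)$ containing no zero of $P$.

*Step 2: $w_1=G/Q$ is nonincreasing on $(0,1)$.* Away from the $y_j$, this function is even, positive and locally Lipschitz, and
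$$
w_1'=-\frac PQ\,(w+Rw_1)\quad\text{almost everywhere}. \tag{4}
$$
At an interior $y_j$, its one-sided limits are $|P(y_j)/Q'(y_j)|\,w(y_j\pm)$. They are positive and finite, and any jump at a positive $y_j$ is downward. It therefore suffices to show that (4) is nonpositive at each $u\in(0,1)$ with $P(u)Q(u)\ne0$.

If $u>x_p$, this is clear, since $P,Q>0$ and $R\ge0$ there. Otherwise $u\in(x_j,x_{j+1})$ for some $j$, and this interval contains $y_j\ge0$. Between $y_j$ and $u$, the function $\psi(t)=w(t)+w_1(u)R(t)$ is nonincreasing and $P$ has constant sign. Moreover,
$$
\int_{y_j}^uP\psi=-G(u)+w_1(u)Q(u)=0 .
$$
It follows that $(u-y_j)\psi(u)\le0$. By interlacing, $(u-y_j)P(u)/Q(u)<0$. So (4) is nonpositive. $\square$

### Proof of Theorem 2

Apply Theorem 1 to $g(u)=e^{i\xi u}$. This shows that $H_{\nu,p}$ is the gain $H_{0,p-\nu}$ of $\tilde K$. We may thus assume that $\nu=0$, that $p$ is even, and that $\xi>0$.

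*Step 1: two bilinear forms.* Let $w(u)=cK(u/\xi)$, with $c>0$ to be chosen. On entire functions of $z$ with real Taylor coefficients, define
$$
\langle f,g\rangle=\int f(iu)g(-iu)w(u)\,du,\qquad
[f,g]=\langle f,g\rangle+\langle zf',g\rangle+\langle f,zg'\rangle .
$$
The first form is a real inner product, with norm $\|\cdot\|$, and $\langle zf,g\rangle=-\langle f,zg\rangle$. Even and odd functions are orthogonal for both forms. Unimodality enters through an integration by parts of Rellich–Pohozaev type:
$$
|f|_*^2:=[f,f]=\int\big(u|f(iu)|^2\big)'w(u)\,du=2\int_{(0,\infty)}u\,|f(iu)|^2\,d(-w)(u)\ge0. \tag{5}
$$

Let $P_l$ be the orthonormal polynomials of $w$, with positive leading coefficients. The polynomials $\varphi_l(z)=i^lP_l(-iz)$ are orthonormal for $\langle\cdot,\cdot\rangle$. They satisfy $z\varphi_l=c_{l+1}\varphi_{l+1}-c_l\varphi_{l-1}$, with $c_l>0$ and $\varphi_{-1}=0$, so their coefficients are nonnegative.

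Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $p$, and put
$$
\Phi(z,\zeta)=\sum_{l\le p}\varphi_l(z)\varphi_l(\zeta),\qquad A=\frac{\varphi_p}{\varphi_p(0)},\qquad B=c_{p+1}\varphi_p(0)\varphi_{p+1}.
$$
The recurrence gives the Christoffel–Darboux identity
$$
(z+\zeta)\Phi(z,\zeta)=A(z)B(\zeta)+B(z)A(\zeta). \tag{6}
$$
Pairing (6) with $f$ in the variable $\zeta$ yields
$$
z\Pi f-\Pi(zf)=\langle f,B\rangle A+\langle f,A\rangle B. \tag{7}
$$
Let $q=\Phi(\cdot,0)$ and $\tilde q=\partial_\zeta\Phi(\cdot,0)$, and choose $c$ so that $q(0)=1$. From (6),
$$
zq=B,\qquad q+z\tilde q=A. \tag{8}
$$
Since $\langle f,q\rangle=(\Pi f)(0)$, the uniqueness in (1) gives $q(iu)w(u)=\xi^{-1}L_{0,p}[K](u/\xi)$. Thus $H_{0,p}(\xi)=\langle e^z,q\rangle$.

*Step 2: four test functions.* Let $f_0=e^z$ and $f_j=(f_{j-1}-1)/z$ for $j=1,2$. Then $zf_j'+jf_j=f_{j-1}$. Put
$$
r_j=f_j-\Pi f_j,\qquad \alpha_j=\langle f_j,A\rangle,\qquad\beta_j=\langle f_j,B\rangle .
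$$
By (8), $\beta_1=-\langle e^z-1,q\rangle=1-H_{0,p}(\xi)$. **We must prove that $0<\beta_1<2$.**

For polynomials $f$, define $\Lambda_jf=\int_0^\infty f(s)s^{j-1}e^{-s}\,ds$. Then
$$
\Lambda_j(zf'+jf)=\Lambda_j(zf)=\Lambda_{j+1}f. \tag{9}
$$
Let $t_j=\sum_{l\le p}(\Lambda_j\varphi_l)\varphi_l$, so that $\langle f,t_j\rangle=\Lambda_j\Pi f$. The numbers $a_j=\Lambda_jA$, $b_j=\Lambda_jB$ and $\tau=\|t_1\|^2$ are positive. We claim that, for $j,k\in\{1,2\}$,
$$
\begin{aligned}
{}[r_j,r_k]&=\alpha_j\beta_k+\alpha_k\beta_j-(j+k-1)\langle r_j,r_k\rangle, &\qquad \langle r_1,r_2\rangle&=\alpha_2\beta_2,\\
[t_j,t_k]&=a_jb_k+a_kb_j-(j+k-1)\langle t_j,t_k\rangle, & \langle t_1,t_2\rangle&=a_1b_1,\\
[r_j,t_j]&=1-a_j\beta_j-b_j\alpha_j .
\end{aligned} \tag{10}
$$

Indeed, (7) gives
$$
\Pi f_{j-1}-z\Pi f_j=1-\beta_jA-\alpha_jB,\qquad r_{j-1}=zr_j+\beta_jA+\alpha_jB .
$$
Hence $\langle r_{j-1},r_k\rangle=\langle zr_j,r_k\rangle+\alpha_j\beta_k$. Also $\langle zr_j',r_k\rangle=\langle r_{j-1}-jr_j,r_k\rangle$, because $z\,d/dz$ does not raise degrees. Since multiplication by $z$ is skew-symmetric, the first line of (10) follows.

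Applying $\Lambda_j$ in $z$ and $\Lambda_k$ in $\zeta$ to (6) gives $\langle t_{j+1},t_k\rangle+\langle t_j,t_{k+1}\rangle=a_jb_k+a_kb_j$. By (9), $\langle zt_j',t_k\rangle=\langle t_j,t_{k+1}-kt_k\rangle$. This proves the second line.

For the third line, (9) and $\Lambda_11=\Lambda_21=1$ give
$$
[r_j,t_j]=\Lambda_j\Pi(zr_j')=\Lambda_j\big(\Pi f_{j-1}-j\Pi f_j-z(\Pi f_j)'\big)=\Lambda_j(\Pi f_{j-1}-z\Pi f_j)=1-a_j\beta_j-b_j\alpha_j .
$$

*Step 3: positivity.* Since $f_j$ is not a polynomial, $r_j\ne0$. So (5) and (10) imply $\alpha_j\beta_j>0$. By the Cauchy–Schwarz inequality for $[\cdot,\cdot]$,
$$
(1-a_j\beta_j-b_j\alpha_j)^2\le4\alpha_j\beta_ja_jb_j\le(a_j\beta_j+b_j\alpha_j)^2 .
$$
This is impossible if $\alpha_j$ and $\beta_j$ are negative. Thus $\alpha_j,\beta_j>0$ for $j=1,2$. In particular, $H_{0,p}(\xi)<1$.

*Step 4: inequalities between the test functions.* We need the following lemma, which is proved afterwards.

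**Lemma 6.** *One has $2\tau\ge a_1+b_1$ and $|t_1|_*^2\ge b_1^2+\frac12(a_2-b_1)>0$.*

Define the positive numbers
$$
\delta=\frac{\|r_1\|^2}{2\alpha_1\beta_1},\qquad\sigma=\frac{\tau}{2a_1b_1},\qquad\gamma=\frac{\beta_1\tau}{2b_1}=a_1\beta_1\sigma,\qquad\theta=\frac{b_1}{2\sigma b_2}.
$$
By (5), (10) and Lemma 6, $\delta\le1$ and $\sigma<1$. The Cauchy–Schwarz inequality for $r_1$ and $t_1$ gives
$$
a_1\beta_1+b_1\alpha_1-1\le2\sqrt{b_1\alpha_1\,a_1\beta_1(1-\delta)(1-\sigma)}\le b_1\alpha_1+a_1\beta_1(1-\delta)(1-\sigma).
$$
Therefore $\gamma+\gamma(1-\sigma)\delta/\sigma\le1$, so that
$$
\gamma<1,\qquad\frac\sigma\delta\ge\gamma\,\frac{1-\sigma}{1-\gamma}. \tag{11}
$$

Let $(f,g)$ be any of the four pairs
$$
\Big(\frac{r_1}{\alpha_1},\frac{r_2}{\alpha_2}\Big),\quad\Big(\frac{t_1}{a_1},\frac{t_2}{a_2}\Big),\quad (R_1,R_2):=\Big(\frac{r_1}{\beta_1},\frac{r_2}{\beta_2}\Big),\quad (T_1,T_2):=\Big(\frac{t_1}{b_1},\frac{t_2}{b_2}\Big).
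$$
In each case, (10) gives
$$
|f-g|_*^2=4\langle f,g\rangle-\|f\|^2-3\|g\|^2=2\langle f,f-g\rangle-3\|f-g\|^2. \tag{12}
$$
Hence $\langle f,g\rangle\le\|f\|^2$. For the first two pairs, this says
$$
\frac{\beta_1}{\beta_2}\ge\frac1{2\delta},\qquad a_2\ge\frac{a_1^2b_1}{\tau}. \tag{13}
$$

Again by (10),
$$
|R_j+T_j|_*^2=\frac2{\beta_jb_j}-(2j-1)\big(\|R_j\|^2+\|T_j\|^2\big).
$$
Substitute this and (12) into the inequality
$$
|R_2+T_2|_*^2\le3\big(|R_1+T_1|_*^2+|R_1-R_2|_*^2+|T_1-T_2|_*^2\big).
$$
The result is
$$
\frac1{\beta_2b_2}\le\frac3{\beta_1b_1}-3\|R_1-R_2\|^2-3\|T_1-T_2\|^2 .
$$
Now $\langle T_1,T_2\rangle=a_1/b_2=\theta\|T_1\|^2$, so $\|T_1-T_2\|^2\ge(1-\theta)^2\|T_1\|^2$. Also $\beta_1b_1\|T_1\|^2=2\gamma$. Together with (13), this yields
$$
\theta\,\frac\sigma\delta\le\frac{\beta_1b_1}{\beta_2b_2}\le3-6\gamma(1-\theta)^2. \tag{14}
$$

*Step 5: conclusion.* Suppose that $\beta_1\ge2$, and put $\kappa=2\tau/b_1-1$. Then $(1+\kappa)/2\le\gamma<1$. By Lemma 6, $0<a_1/b_1\le\kappa<1$.

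Insert (13) into the second inequality of Lemma 6, use $|t_1|_*^2=2a_1b_1-\tau$, and divide by $a_1b_1$. We obtain
$$
2-\frac{2\sigma\kappa}{1+\kappa}\ge\frac{b_1}{a_1}+\frac{a_1/b_1}{1+\kappa}\ge\frac1\kappa+\frac\kappa{1+\kappa},
$$
because $x\mapsto1/x+x/(1+\kappa)$ decreases on $(0,1)$. Equivalently,
$$
2\sigma\le\frac{\kappa^2+\kappa-1}{\kappa^2}.
$$
Since $\sigma>0$, this forces $\kappa>3/5$, and so $\gamma>4/5$. Moreover, as $\kappa^2(1-\kappa)\le4/27$,
$$
\frac{1-\sigma}{1-\gamma}\ge\frac{2-2\sigma}{1-\kappa}\ge\frac1{1-\kappa}+\frac1{\kappa^2}\ge\frac2{\sqrt{\kappa^2(1-\kappa)}}\ge\sqrt{27}>5 .
$$
Thus (11) gives $\sigma/\delta\ge5\gamma$, and (14) gives
$$
3\ge\gamma\big(5\theta+6(1-\theta)^2\big)\ge\frac{95}{24}\,\gamma>\frac{19}6 .
$$
This contradiction proves that $\beta_1<2$. $\square$

### Proof of Lemma 6

We first show that $\varphi_l''/\varphi_l$ is nonincreasing on $(0,\infty)$. This is trivial for $l\le1$. For $l\ge2$, let $x$ be a positive zero of $P_l$, and put $g(u)=P_l(u)/(u^2-x^2)$. As in (5), $\int(ug^2)'w\ge0$.

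The even polynomial $(ug^2)'$ has degree $2l-4$. It vanishes at all zeros of $P_l$ other than $\pm x$, and at $\pm x$ it equals $xg(x)^2P_l''(x)/P_l'(x)$. Gauss quadrature at the zeros of $P_l$ has positive weights and is exact up to degree $2l-1$. Hence $P_l''(x)/P_l'(x)\ge0$. The monotonicity now follows from the partial fraction expansion
$$
\frac{\varphi_l''(s)}{\varphi_l(s)}=\sum_{x>0,\ P_l(x)=0}\frac{2x\,P_l''(x)/P_l'(x)}{s^2+x^2}.
$$

Write $\varphi=\varphi_l$ and $\lambda_j=\Lambda_j\varphi$. Chebyshev's covariance inequality for the probability density $\varphi(s)e^{-s}/\lambda_1$ gives $\lambda_1\Lambda_j\varphi''\le\lambda_j\Lambda_1\varphi''$ for $j=2,3$. Integration by parts gives
$$
\Lambda_1\varphi''=\lambda_1-\varphi(0)-\varphi'(0),\qquad\Lambda_2\varphi''=\lambda_2-2\lambda_1+\varphi(0),\qquad\Lambda_3\varphi''=\lambda_3-4\lambda_2+2\lambda_1 .
$$
Consequently,
$$
\big(\varphi(0)+\varphi'(0)\big)\lambda_2+\varphi(0)\lambda_1\le2\lambda_1^2,\qquad
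\big(\varphi(0)+\varphi'(0)\big)\lambda_3\le4\lambda_1\lambda_2-2\lambda_1^2. \tag{15}
$$

Sum the first inequality over $l\le p$ and use (8):
$$
2\tau\ge\Lambda_2q+\Lambda_2\tilde q+\Lambda_1q=b_1+a_1 .
$$

Let $t^e$ and $t^o$ be the even and odd parts of $t_1$. By (9), $|t^o|_*^2=2\langle t^o,t_2\rangle-\|t^o\|^2$. Summing the second inequality of (15) over odd $l\le p$ therefore gives
$$
2|t^o|_*^2\ge\Lambda_3\tilde q=a_2-b_1 .
$$
This quantity is nonnegative, since $\tilde q$ has nonnegative coefficients.

Finally, $|q|_*^2=q(0)=1$ and $[t^e,q]=[t_1,q]=\Lambda_1(q+zq')=b_1$. So $|t^e|_*^2\ge b_1^2$ by the Cauchy–Schwarz inequality. Adding the bounds for $t^e$ and $t^o$ completes the proof. $\square$

### Proof of Remark 2

Let $p$ be the total degree and $k=\lfloor p/2\rfloor$. By uniqueness, the equivalent kernel is radial. Its profile is $L_d=QK$, with $Q$ even of degree at most $2k$.

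For $d\geq3$, integrating out two coordinates gives the profile $L_{d-2}(r)=2\pi\int_r^1uL_d(u)\,du$. This marginal annihilates $|u|^2,\dots,|u|^{2k}$. As in the proof of Theorem 1, $L_{d-2}$ therefore has at least $k$ sign changes in $(0,1)$, and $uQ$ has degree $2k+1$. By Lemma 5, $L_{d-2}$ is again an even polynomial of degree $2k$ times a unimodal kernel.

By induction, the one-dimensional marginal is $L_{0,2k}[\tilde K]$ for a unimodal $\tilde K$. The Fourier transform of a radial function at $\xi$ equals that of this marginal at $|\xi|$. Theorem 2 now applies. $\square$

### Proof of Corollary 3

By (2), on $[h,1-h]$ the centered estimator is the convolution of $\bar\varepsilon^{(\nu)}1_{[0,1]}$ with $h^{-1}\tilde L(\cdot/h)$. The Fourier transform of the latter is $H_{\nu,p}(h\,\cdot)$. Plancherel's theorem and Theorem 2 give the first claim. For the second, the spectral representation gives
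$$
n\operatorname{Var}\tilde m_\nu(x)=\int H_{\nu,p}(h\omega)^2\,\omega^{2\nu}\,dF(\omega),\qquad\rho_\nu(x,x)=\int\omega^{2\nu}\,dF(\omega),
$$
and Theorem 2 applies again. $\square$

### Proof of Corollary 4

Since $\int\tilde L=1$ and $\int u\tilde L=0$, formula (2) and (A3) give the variance expansion with
$$
C_{\nu,p}=\frac12\iint|u-v|\,\tilde L(u)\tilde L(v)\,du\,dv .
$$
Substituting $|t|=\frac2\pi\int_0^\infty(1-\cos\xi t)\,\xi^{-2}\,d\xi$ gives the stated integral, which is positive by Theorem 2.

The moments of $\tilde L$ of orders $1,\dots,\ell-1$ vanish, so Taylor's formula gives the bias. Write $\tilde L=Q\tilde K$, with $Q$ even of degree at most $\ell-2$. The positive number $\int u^2Q^2\tilde K=\int u^2Q\tilde L$ is a multiple of $\int u^\ell\tilde L$, and so $D\ne0$. Minimizing $D^2h^{2\ell}-\alpha(x)C_{\nu,p}h/n$ gives the remaining assertions. $\square$
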